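# Multi-Virus SIS Epidemics under Mutation and Protection Adoption: The Worst-Case Size of Recurrent Waves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a well-mixed susceptible-infected-susceptible (SIS) epidemic with $n$ mutating strains and optional protection. For two strains and fixed protection, Maitra, Hota and Srivastava proved convergence to the endemic equilibrium under a condition on the rates. We ask how far prevalence can exceed equilibrium with more strains. Let $\mathcal R>1$ be the reproduction number without protection and $\varepsilon=1-1/\mathcal R$ the corresponding endemic prevalence. For every $n\ge3$ and $\varepsilon\in(0,1)$, we construct rates for which a periodic orbit peaks above $\varepsilon^{2^{2-n}}$. This is optimal up to an absolute constant, under any protection behavior, if mutation is uni-directional, or if it is bi-directional and the most transmissible strain has the largest reproductive value. For arbitrary rates, we find the exact worst-case transient peak from any initial prevalence of at least $\varepsilon$, and bound recurrent peaks by $4\varepsilon^{2^{1-n}}$. Hence, as $\varepsilon\to0$, $\log_2\log_2(1/\varepsilon)+O(1)$ strains are necessary, and with suitable rates sufficient, for recurrent waves reaching half the population. When full protection cannot eradicate the disease, our waves survive every sufficiently slow learning dynamics.

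## 1 Introduction

Game-theoretic epidemic models usually assess protection through the infection level at equilibrium, which presumes that the epidemic settles there. Maitra, Hota and Srivastava [14] justified this for two SIS strains that mutate into each other. Under a condition on the rates, they showed that the endemic equilibrium at fixed protection is unique and almost globally stable, and they derived the stationary Nash equilibrium (SNE) from it. Since a mutating pathogen rarely has only two variants, we ask how much of this conclusion survives with $n$ strains.

Equilibria under uni-directional mutation were described in [15]. In related within-host and chemostat models, global stability is known for small mutation rates [6], and for two species or small dilution [2]. Recent work on strategic distancing treats two competing viruses [5]. Oscillations are known under mutation that depends on infection age [12] and under partial cross-immunity [7]. The endemic Jacobian of our model is, up to sign, a rank-one perturbation of a singular M-matrix, and such matrices can be unstable [3]. Some loss of stability is therefore plausible. We know of no earlier result giving the worst-case *size* of the resulting waves in terms of the number of strains.

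We show that, starting from the third, each strain can replace the recurrent peak by its square root. Let $\varepsilon$ be the endemic prevalence without protection.

- For every $n\ge3$ and $\varepsilon\in(0,1)$, suitable rates give a periodic orbit with peak above $\varepsilon^{2^{2-n}}$. For example, six strains with endemic prevalence $0.01\%$ can produce recurrent peaks above $56\%$.
- Under any protection behavior, recurrent peaks are at most $C\varepsilon^{2^{2-n}}$ for an absolute constant $C$, provided that mutation is uni-directional, or is bi-directional with one strain leading in both transmission rate and reproductive value. The latter condition extends the ordering of the strains assumed in [14].
- For arbitrary rates, recurrent peaks are at most $4\varepsilon^{2^{1-n}}$, which differs from the lower bound by one strain in the exponent. This follows from an exact formula for the worst transient peak.

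The examples use widely separated time scales, so that each strain has an outbreak which seeds the next. Iterated square roots appeared earlier in the critical multistage branching processes of Antal and Krapivsky [1]; see also [17]. Those works concern a single stochastic outbreak. Our waves recur through delayed loss of stability, a mechanism used for another epidemic model in [13]. The main tool for the upper bounds is a barrier function built from truncated reproductive values.

Section 2 sets up the model and Section 3 gives the upper bounds. Section 4 presents the waves and their consequences for the game, and Section 5 treats uni-directional mutation. The two longer proofs are in the appendices.

### 1.1 Notation and Background

We write $\phi(A)$ for the stability modulus of a matrix, $\rho(A)$ for its spectral radius, $|x|$ for the $\ell^1$ norm, $e_i$ for the unit vectors, and $u_\pm=\max(\pm u,0)$. Inequalities between vectors or matrices are entrywise. A matrix is Metzler if its off-diagonal entries are nonnegative.

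**Proposition 1.1** ([18], proof of Theorem 2). *If $L$ is a nonsingular M-matrix and $B\ge0$, then $\phi(B-L)$ and $\rho(L^{-1}B)-1$ have the same sign.*

## 2 The $n$-Strain Mutation Model with Protection Adoption

Let $I_i$ be the fraction of the population infected by strain $i$. Put $x=(I_1,\dots,I_n)$, $I=|x|$ and $S=1-I$. Strain $i$ has transmission rate $\beta_i>0$ and recovery rate $\gamma_i>0$, and it mutates to strain $j$ at rate $q_{ij}\ge0$. A fraction $z(t)\in[0,1]$ of the susceptible individuals adopts protection, which multiplies their infection rate by $\alpha\in(0,1)$. The *protection signal* $z$ may be any measurable function. With $w=\alpha z+1-z$, the dynamics are

$$\dot I_i=(w\beta_iS-\gamma_i)I_i+\sum_{j\ne i}(q_{ji}I_j-q_{ij}I_i).\tag{1}$$

For $n=2$ this is the model of [14]. The state space $\{x\ge0:|x|\le1\}$ is positively invariant. We call mutation *bi-directional* if the graph of positive $q_{ij}$ is strongly connected, and *uni-directional* if it is acyclic.

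Write (1) as $\dot x=(wSB-L)x$, where $B=\operatorname{diag}(\beta_i)$ and $L$ is a nonsingular M-matrix. We use the next-generation reproduction number $\mathcal R=\rho(L^{-1}B)$ and assume $\mathcal R>1$ throughout. Define

$$\varepsilon=1-\frac1{\mathcal R},\qquad \varepsilon_w=1-\frac1{w\mathcal R},\qquad D=\frac{B}{\mathcal R},\qquad M=D-L.$$

Then $\phi(M)=0$, and

$$\dot x=(M+uD)x,\qquad -1\le u:=\mathcal RwS-1\le\mathcal R(\varepsilon-I).\tag{2}$$

**Lemma 2.1.** *Fix $z$ with $w\mathcal R>1$. The largest prevalence at an equilibrium is $\varepsilon_w$. Under bi-directional mutation, the only nonzero equilibrium is $\varepsilon_w\pi$, where $\pi>0$ does not depend on $z$.*

*Proof.* A nonzero equilibrium is a nonnegative eigenvector of $L^{-1}B$ with eigenvalue $1/(wS)$. This matrix is nonnegative, and it is positive under bi-directional mutation. Both claims follow from the Perron–Frobenius theorem. ∎

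As in [14], protection costs $C_P>0$ and infection by strain $i$ causes a loss $\rho_i>0$. The gain from adopting protection is

$$\Delta(x)=-C_P+(1-\alpha)\sum_i\rho_i\beta_iI_i .$$

**Definition 2.2.** Suppose that mutation is bi-directional and $\alpha\mathcal R>1$. An *SNE* is a pair $(x,z)$ with $x=\varepsilon_w\pi$, such that $\Delta(x)>0$ implies $z=1$ and $\Delta(x)<0$ implies $z=0$.

Unlike [14], we do not include stability in the definition. Since $\Delta(\varepsilon_w\pi)$ is continuous and strictly decreasing in $z$, there is exactly one SNE. The static theory of [14] thus extends to every $n$.

Under bi-directional mutation, the vector $v>0$ with $M^\top v=0$ is unique up to scale. Its entries are the *reproductive values* of the strains. For other mutation graphs, we prove upper bounds with $\mathcal R$ replaced by a slightly larger number, and then pass to the limit. After this replacement (2) still holds and $M$ is Hurwitz, so some $v>0$ satisfies $M^\top v\le0$.

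In either case $\frac{d}{dt}v^\top x\le u\,v^\top Dx$. If $I$ stayed above a constant larger than $\varepsilon$, then $v^\top x$ would decay to zero, which is impossible. Hence every solution satisfies

$$\liminf_{t\to\infty}I(t)\le\varepsilon.\tag{3}$$

## 3 Upper Bounds on Prevalence

### 3.1 Arbitrary Mutation Rates

For $a\in[\varepsilon,1)$, let $F(a)$ be the solution $y\in(a,1)$ of

$$\log\frac{1-a}{1-y}=\mathcal Ry,\tag{4}$$

which is unique by convexity. This is the Kermack–McKendrick final size [10] of an outbreak that starts with infected fraction $a$.

Equation (4) is equivalent to $a=\int_a^y\frac{\ell-\varepsilon}{1-\ell}\,d\ell$, so $a\ge(y-a)^2/2$. It follows that $F(a)\le\min(1,a+\sqrt{2a})\le2\sqrt a$. The iterates therefore satisfy

$$F^k(a)\le4a^{2^{-k}}.\tag{5}$$

The first lemma shows that, when $u\le0$, every mutation graph obeys the differential inequalities of a chain.

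**Lemma 3.1.** *Let $D\ge0$ be diagonal, and let $A$ be an $m\times m$ Metzler matrix whose $i$-th column sum is at most $D_{ii}$. Suppose $A^\top v\le0$ with $v_1\ge\dots\ge v_m>0$. Let $y\ge0$ solve $\dot y=(A+uD)y+\iota$ with $\iota\ge0$, and put*

$$W_k=\sum_i\min(1,v_i/v_k)\,y_i,\qquad f_i=D_{ii}y_i .$$

*Then $0\le W_1\le\dots\le W_m=|y|$. Whenever $u\le0$,*

$$\dot W_k\le(1+u)(f_1+\dots+f_k)-f_k+|\iota|.$$

*Proof.* The ordering is immediate. Fix $k$ and let $\omega_i=\min(1,v_i/v_k)$. For $i<k$ we have $\omega_i=1\ge\omega_j$ for all $j$, so $(A^\top\omega)_i\le D_{ii}$. For $i\ge k$ we have $\omega_i=v_i/v_k$ and $\omega\le v/v_k$, so $(A^\top\omega)_i\le0$. Also $u\,\omega^\top Dy\le u(f_1+\dots+f_k)$ and $\omega^\top\iota\le|\iota|$. Adding these bounds gives the claim. ∎

After relabeling the strains, the hypotheses hold for $M$ and for each of its principal submatrices.

**Lemma 3.2.** *Let $a\in[\varepsilon,1)$, and let $0\le W_1\le\dots\le W_m\le1$ be Lipschitz functions on $[t_0,t_1]$ with $W_m(t_0)\le a$. Suppose that at almost every time with $W_m>a$ there are numbers $f_i\ge0$ and $0\le s\le\mathcal R(1-W_m)$ such that*

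$$\dot W_k\le s(f_1+\dots+f_k)-f_k,\qquad 1\le k\le m.\tag{6}$$

*Then $W_m\le F^{m-1}(a)$ on $[t_0,t_1]$.*

*Proof.* Note that $s<1$ when $W_m>a$. This settles $m=1$, so let $m\ge2$.

*The barrier.* Put $\sigma(\ell)=\mathcal R(1-\ell)$ and $a_k=F^{k-1}(a)$. Define

$$p_1=1,\qquad p_k=(1-\sigma(a_k))p_{k-1}>0,\qquad P_k=\sum_{j<k}p_j .$$

For $\ell\in[a,1)$, let

$$\theta_k(\ell)=P_k+\frac{p_k}{\sigma(\ell)},\qquad\theta=\min_{1\le k<m}\theta_k,\qquad\Theta(\ell)=\int_a^\ell\theta .$$

The function $\theta$ is continuous and increasing, so $\Theta$ is convex. Since

$$\theta_k(\ell)-\theta_{k-1}(\ell)=p_{k-1}\big(1-\sigma(a_k)/\sigma(\ell)\big),$$

we have $\theta=\theta_k$ on $[a_k,a_{k+1}]$ for $k<m$, and $\theta=\theta_{m-1}>P_m$ beyond $a_m$. By (4), $\int_{a_k}^{a_{k+1}}d\ell/\sigma(\ell)=a_{k+1}$. Hence

$$\Theta(a_m)=\sum_{k<m}(P_{k+1}a_{k+1}-P_ka_k)=P_ma_m,$$

and so $\Theta(\ell)>P_m\ell$ for $\ell>a_m$.

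Suppose the conclusion fails. After shrinking the interval, we may assume that $W_m(t_0)=a$, that $a<W_m<1$ on $(t_0,t_1]$, and that $W_m(t_1)>a_m$. Define

$$\Psi(t,\ell)=\Theta(\ell)-\sum_{j<m}p_j\big(\ell-W_j(t)\big)_+,\qquad\Lambda(t)=\max_{a\le\ell\le W_m(t)}\Psi(t,\ell).$$

Then $\Lambda$ is Lipschitz, $\Lambda(t_0)\le0$, and $\Lambda(t_1)\ge\Theta(W_m(t_1))-P_mW_m(t_1)>0$. We obtain a contradiction by showing that $\dot\Lambda\le0$ almost everywhere on $\{\Lambda>0\}$.

*Its derivative.* Take a time with $\Lambda>0$ at which $\Lambda$ and all $W_j$ are differentiable and (6) holds. The function $\Psi(t,\cdot)$ is convex between consecutive values $W_j$, and $\Psi(t,a)\le0$. The maximum is therefore attained at some $\ell=W_k>a$. Choose the smallest index $k$ with this value.

The left derivative of $\Psi(t,\cdot)$ at $\ell$ is nonnegative, which means $\theta(\ell)\ge P_k$. At nearby times,

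$$\Lambda\ge\Theta(W_k)-\sum_{j<k}p_j(W_k-W_j),$$

with equality at time $t$. The two sides thus have the same derivative at $t$. By (6),

$$\dot\Lambda=(\theta(\ell)-P_k)\dot W_k+\sum_{j<k}p_j\dot W_j\le\sum_{i<k}\big[s(\theta(\ell)-P_i)-p_i\big]f_i+(\theta(\ell)-P_k)(s-1)f_k .$$

Each bracket is nonpositive, because $\theta(\ell)-P_i\le p_i/\sigma(\ell)$ and $0\le s\le\sigma(\ell)$. The last term is also nonpositive. ∎

**Theorem 3.3.** *Consider (1) with any rates such that $\mathcal R>1$, and any protection signal.*

*(a) If $I(0)\le a$ with $a\in[\varepsilon,1)$, then $I(t)\le F^{n-1}(a)$ for all $t\ge0$.*

*(b) Every solution satisfies $\limsup_{t\to\infty}I(t)\le F^{n-1}(\varepsilon)\le4\varepsilon^{2^{1-n}}$.*

*(c) Bound (a) is exact. For given $n$, $\mathcal R$ and $a$, it is the supremum of $I(t)$ over all rates, times and initial states with $I(0)=a$, even with $z\equiv0$.*

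*Proof.* Part (a) follows from Lemmas 3.1 and 3.2 with $s=1+u$ and $\iota=0$. Part (b) follows from (a), (3), (5) and the continuity of $F$. Part (c) is proved in Appendix B. ∎

### 3.2 The Sharp Exponent for Recurrent Waves

The worst transient starts with all infected individuals carrying the first strain of a chain. A recurrent wave has to build up its own starting state. Under the following assumption, this costs one strain in the exponent.

**Assumption 3.4.** At least one of the following holds.

- (a) Mutation is bi-directional, and some strain has both the largest transmission rate and the largest reproductive value.
- (b) Some strain $i$ receives no mutants, that is, $q_{ji}=0$ for all $j$.

**Remark 3.5.** The two strains of [14] satisfy $\beta_H>\beta_L$ and $\beta_H/\gamma_H>\beta_L/\gamma_L$. Under bi-directional mutation this implies (a). Indeed, $M^\top v=0$ reads $(\beta_i/\mathcal R-\gamma_i)v_i=q_{ij}(v_i-v_j)$, so $v_H\le v_L$ would force $\beta_H/\gamma_H\le\mathcal R\le\beta_L/\gamma_L$.

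**Theorem 3.6.** *There is an absolute constant $C$ with the following property. If $n\ge2$, $\mathcal R>1$ and Assumption 3.4 holds, then every solution under every protection signal satisfies*

$$\limsup_{t\to\infty}I(t)\le C\varepsilon^{2^{2-n}}.$$

*Proof.* See Appendix A. ∎

## 4 Recurrent Waves and Protection Adoption under Bi-directional Mutation

**Theorem 4.1.** *Let $n\ge3$, $\alpha\in(0,1)$ and $\alpha\mathcal R>1$. There are rates with reproduction number $\mathcal R$ and all $q_{ij}>0$, satisfying Assumption 3.4(a), for which the following hold.*

*(a) For every constant $z\in[0,1]$, system (1) has a periodic orbit with*

$$\max I>\varepsilon_w^{\,2^{2-n}},\qquad\min I<\varepsilon_w^{3/2}.$$

*(b) There are $\nu>0$ and nonempty open sets of states $O_z$, $z\in[0,1]$, with the following property. If the protection signal is $\nu$-Lipschitz and $x(0)\in O_{z(0)}$, then there are times $T_1<T_2<\cdots$ tending to infinity such that, for all $j$,*

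$$I(T_j)<\varepsilon_{w(T_j)}^{3/2},\qquad\max_{[T_j,T_{j+1}]}I>\varepsilon_{w(T_j)}^{\,2^{2-n}}.$$

*Proof.* See Appendix B. ∎

When $z\equiv0$ the value of $\alpha$ is irrelevant, so part (a) then applies to every $\mathcal R>1$.

**Corollary 4.2.** *Let $n\ge2$ and $\varepsilon\in(0,1)$. Let $\mathcal P_n(\varepsilon)$ be the supremum of $\limsup_{t\to\infty}I(t)$ over all rates with $\mathcal R=1/(1-\varepsilon)$ that satisfy Assumption 3.4(a), all protection signals and all initial states. Then*

$$\varepsilon^{2^{2-n}}\le\mathcal P_n(\varepsilon)\le C\varepsilon^{2^{2-n}}.$$

*For $\varepsilon<1/2$, let $n^\star$ be the least number of strains for which some rates with this $\mathcal R$, not otherwise restricted, admit a solution with $\limsup I\ge1/2$. Then*

$$\log_2\log_2(1/\varepsilon)-1<n^\star\le\lceil\log_2\log_2(1/\varepsilon)\rceil+2 .$$

*Proof.* The upper bound on $\mathcal P_n$ is Theorem 3.6. The lower bound follows from Theorem 4.1(a) for $n\ge3$ and from Lemma 2.1 for $n=2$. It is at least $1/2$ once $2^{n-2}\ge\log_2(1/\varepsilon)$. Conversely, by Theorem 3.3(b), a recurrent peak of $1/2$ requires $\log_2(1/\varepsilon)\le3\cdot2^{n-1}$. ∎

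For $\varepsilon=10^{-4}$, the lower bound guarantees the following recurrent peaks.

| Strains $n$ | 2 | 3 | 4 | 5 | 6 | 8 |
|---|---|---|---|---|---|---|
| Peak at least | 0.0001 | 0.01 | 0.1 | 0.31 | 0.56 | 0.86 |

In the two-strain simulations of [14], the Smith dynamics [16] converge to the SNE. With revision rate $\mu$, these dynamics are $\dot z=\mu[(1-z)\Delta(x)_+-z\Delta(x)_-]$. No general convergence theorem of this kind holds for three or more strains.

**Corollary 4.3.** *Take the rates of Theorem 4.1, with any cost and losses. Let $\dot z=\mu h(x,z)$, where $h$ is Lipschitz and keeps $z$ in $[0,1]$. For all sufficiently small $\mu>0$, no solution with $x(0)\in O_{z(0)}$ converges. If $C_P$ is small enough, the SNE has prevalence $\varepsilon_\alpha=1-1/(\alpha\mathcal R)$, whereas these solutions satisfy $\limsup I\ge\varepsilon_\alpha^{\,2^{2-n}}$.*

*Proof.* If $\mu\max|h|\le\nu$, then Theorem 4.1(b) applies. In every cycle, $I$ varies by at least $\min_{w\in[\alpha,1]}(\varepsilon_w^{1/2}-\varepsilon_w^{3/2})>0$. Finally, $\varepsilon_w\ge\varepsilon_\alpha$, and the SNE has $z=1$ whenever $\Delta(\varepsilon_\alpha\pi)>0$. ∎

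**Remark 4.4.** These are worst-case statements about peaks, not time averages. The rates in our examples are widely separated, and the leading strain becomes extremely rare between waves. In particular, the examples do not satisfy the analogue of Assumption 3.5 of [14], under which every effective transmission rate is at least every strain's total exit rate.

## 5 Specialization to Uni-directional Mutation

The same law holds without any back mutation.

**Corollary 5.1.** *Parts (a) and (b) of Theorem 4.1 also hold for suitable rates whose only mutations are $1\to2\to\dots\to n$. The bounds on $\mathcal P_n(\varepsilon)$ remain valid when the supremum is taken over rates with uni-directional mutation.*

*Proof.* Appendix B constructs these chains along with the bi-directional examples. An acyclic graph has a vertex with no incoming edge, so Assumption 3.4(b) holds and Theorem 3.6 applies. ∎

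## 6 Conclusion

The unique endemic equilibrium and SNE of the bi-virus model persist for any number of strains under bi-directional mutation, but they can greatly understate recurrent prevalence. Under Assumption 3.4, the worst recurrent peak is of order $\varepsilon^{2^{2-n}}$, uniformly in $n$.

We have not shown that this assumption can be removed. Without it, our bounds place the exponent between $2^{1-n}$ and $2^{2-n}$. Other open questions are the worst time-averaged prevalence, and the worst peak when the ratios between rates are bounded.

## Appendix A: Proof of Theorem 3.6

All constants in $O(\cdot)$ are absolute. Since $\varepsilon^{2^{2-n}}\ge\varepsilon$, we may assume that $\varepsilon$ is below a small absolute constant. Then $\mathcal R\le2$, and (2) gives $u\le2\varepsilon$ and $I\le\varepsilon+u_-$.

Label the strain singled out in Assumption 3.4 as strain 1, and put

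$$d=D_{11},\qquad\delta=\tfrac1{100},\qquad\lambda=400\varepsilon,\qquad\tau=\frac1{\lambda d}.$$

On any interval of length $2\tau$ we have $d\int u_+\le\delta$.

Under (a), normalize and order the reproductive values as $1=v_1\ge v_2\ge\cdots$, and let $V=v^\top x$. Then $\dot V=u\,v^\top Dx$ and $dI_1\le v^\top Dx\le dV$. Under (b), let $V=I_1$. Then $\dot V=(M_{11}+ud)V$ with $M_{11}\le0$. In both cases,

$$I_1\le V\le I,\qquad\text{and}\qquad\dot V\le-\varepsilon dI_1\ \text{ whenever } I\ge2\varepsilon.\tag{7}$$

By (3) and (7), $V\le2\varepsilon$ for large $t$. Let $\kappa=\limsup V$. Call the solution *degenerate* if (a) holds and $\kappa\le200\varepsilon v_2$. Steps 1–3 concern non-degenerate solutions.

**Step 1: If $\kappa>0$, some interval $J$ of length $2\tau$ has $I_1\ge\kappa/4$ and $\int_Ju_-\le\lambda\tau$.**

We consider only times so late that $V\le(1+\delta)\kappa$.

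Under (b), choose $t_+$ with $I_1(t_+)\ge(1-\delta)\kappa$, and let $J=[t_+-2\tau,t_+]$. Integrating $\frac{d}{dt}\log I_1\le ud$ gives $I_1\ge(1-\delta)e^{-\delta}\kappa$ on $J$, and

$$d\int_Ju_-\le\delta+\log\frac{1+\delta}{1-\delta}\le1 .$$

This suffices, since $\lambda\tau=1/d$.

Under (a), facts (3) and (7) give arbitrarily late times $t_+$ with $I(t_+)\le2\varepsilon$ and $V(t_+)\ge(1-\delta)\kappa$. Let $J=[t_+-2\tau,t_+]$, and let $t_-$ be the last time up to $t_+-2\tau$ at which $I\le2\varepsilon$. Between $t_-$ and $J$ we have $u<0$. Hence

$$\int_{t_-}^{t_+}u_+\,v^\top Dx\le2\delta\kappa,\qquad\int_{t_-}^{t_+}u_-\,v^\top Dx\le4\delta\kappa,\qquad V(t_-)\ge(1-3\delta)\kappa,\tag{8}$$

where the last two bounds follow from the first by integrating $\dot V$. By non-degeneracy, $V-I_1\le2\varepsilon v_2<\delta\kappa$ at both $t_-$ and $t_+$.

The vector $\xi=\operatorname{diag}(v)x$ solves $\dot\xi=G\xi+uD\xi$, where $G=\operatorname{diag}(v)M\operatorname{diag}(v)^{-1}$ is Metzler with zero column sums. Thus $e^{Gr}$ is the transition matrix of a Markov chain and does not increase the $\ell^1$ norm. Let $p(r)=(e^{Gr})_{11}$. We have $|\xi(t_-)-\kappa e_1|\le5\delta\kappa$, so variation of constants and (8) give

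$$|I_1(t_-+r)-\kappa p(r)|\le11\delta\kappa,\qquad0\le r\le T:=t_+-t_- .$$

Since $I_1(t_+)\ge(1-2\delta)\kappa$, we get $p(T)\ge1-13\delta>3/4$.

We now use a classical argument on return probabilities (see [4, 11]). The Markov property gives $1-p(r+r')\ge p(r)(1-p(r'))$, and likewise with $r$ and $r'$ exchanged. If $p(r)=1/2$ and $r+r'=T$, adding the two inequalities yields $p(T)\le3/4$, a contradiction. So $p>1/2$ on $[0,T]$, and $I_1\ge\kappa/4$ on $J$. Finally, (8) gives $d\int_Ju_-\le16\delta\le1$.

**Step 2: Strain 1 has few recent mutant descendants.**

Write $x=(I_1,y)$. Then

$$\dot y=(A+uD')y+qI_1,$$

where $A$ and $D'$ are the submatrices of $M$ and $D$ on strains $2,\dots,n$, and $q=(q_{1j})_{j\ge2}$. Let $\Pi(t,t')\ge0$ be the propagator of $A+uD'$, and define

$$K=\int_0^\tau\big|e^{(A-\lambda D')r}q\big|\,dr .$$

We claim that $\kappa K=O(\varepsilon)$. Suppose $\kappa>0$ and write $J=[t',t'+2\tau]$. For $0\le r\le\tau$,

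$$\frac1\tau\int_{t'}^{t'+\tau}\Pi(t+r,t)\,dt\ \ge\ e^{(A-\lambda D')r}.\tag{9}$$

To see this, expand $\Pi$ in the off-diagonal part of $A$ (the Feynman–Kac formula). Each entry of $\Pi(t+r,t)$ is an integral of

$$\exp\int_0^ru(t+r')\,D'_{j(r')j(r')}\,dr'$$

over piecewise constant paths $j(\cdot)$, against a positive measure that depends on neither $t$ nor $u$. By Step 1, the average of $u(t+r')$ over $t\in[t',t'+\tau]$ is at least $-\lambda$. Jensen's inequality, applied to each path, gives (9). A related averaging principle appears in [8].

It follows that

$$\frac\kappa4\,\tau K\le\int_{t'}^{t'+\tau}\!\!\int_0^\tau|\Pi(t+r,t)q|\,I_1(t)\,dr\,dt\le\int_J|y|\le(2\varepsilon+\lambda)\tau,$$

which proves the claim.

If $\kappa=0$, replace it by a positive number with $\kappa K\le\varepsilon$. From here on we use only that $\kappa K=O(\varepsilon)$ and that $V\le2\kappa$ for large $t$.

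**Step 3: Removing one strain.**

By (3), every sufficiently late time $t_1$ with $I(t_1)>\varepsilon+\lambda$ ends an interval $[t_0,t_1]$ on which $I\ge\varepsilon+\lambda$ and $I(t_0)=\varepsilon+\lambda$. Moreover $t_0\to\infty$ as $t_1\to\infty$. On this interval $u\le-\lambda$, so $\Pi(t,t')\le e^{(A-\lambda D')(t-t')}$. By (7), we also have $I_1\le2\kappa$ and $\int_{t_0}^{t_1}I_1\le800\kappa\tau$.

Split $y=y^{\rm new}+y^{\rm old}$, where

$$y^{\rm new}(t)=\int_{t_0}^t\Big(1-\frac{t-t'}\tau\Big)_+\Pi(t,t')\,q\,I_1(t')\,dt' .$$

Then $|y^{\rm new}|\le2\kappa K=O(\varepsilon)$. The remainder is nonnegative and solves

$$\dot y^{\rm old}=(A+uD')y^{\rm old}+\iota,\qquad\iota(t)=\frac1\tau\int_{\max(t_0,t-\tau)}^t\Pi(t,t')\,q\,I_1(t')\,dt'\ge0 .$$

By Fubini's theorem, $\int_{t_0}^{t_1}|\iota|\le800\kappa K=O(\varepsilon)$.

Apply Lemma 3.1 to $y^{\rm old}$, and add $\int_t^{t_1}|\iota|$ to each resulting function. This gives $0\le\widetilde W_1\le\dots\le\widetilde W_{n-1}$ satisfying (6) with $s=1+u$. Since $I_1\le2\varepsilon$, they also satisfy

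$$|\widetilde W_{n-1}-I|\le b\quad\text{for some }b=O(\varepsilon).\tag{10}$$

**Step 4: Degenerate solutions.**

Here $V/v_2\le b:=300\varepsilon$ for large $t$. Take $[t_0,t_1]$ as in Step 3, and let $W_k,f_k$ be given by Lemma 3.1 for $x$. Since $u<0$ and $v_1\ge v_2$, we have $\dot V/v_2\le u(f_1+f_2)$. We can therefore merge the first two strains. Put

$$\widetilde W_1=V/v_2,\quad\tilde f_1=f_1+f_2,\qquad\widetilde W_k=W_{k+1}+b,\quad\tilde f_k=f_{k+1}\quad(2\le k<n).$$

These functions are ordered and satisfy (6). They also satisfy (10); for $n=2$ this holds because $I\le V/v_2\le b$.

**Step 5: Conclusion.**

In both cases, (10) gives

$$s\le\mathcal R(1-I)\le\mathcal R(1+b)\Big(1-\frac{\widetilde W_{n-1}}{1+b}\Big).$$

Apply Lemma 3.2 to the functions $\widetilde W_k/(1+b)$, with $m=n-1$, with $\mathcal R(1+b)$ in place of $\mathcal R$, and with $a=\varepsilon+\lambda+b<1$. This choice is admissible because $1-1/(\mathcal R(1+b))\le\varepsilon+b$. By (5),

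$$I(t_1)\le b+4(1+b)(\varepsilon+\lambda+b)^{2^{2-n}}\le C\varepsilon^{2^{2-n}}.\qquad∎$$

## Appendix B: Proofs of Theorem 3.3(c) and Theorem 4.1

We first allow some rates to vanish, and perturb them afterwards. For large $N$, let $d_k=N^{n-k}$ and $\eta=d_1^{-2}$. For $k<n$, take $q_{k,k+1}=d_k$, $\gamma_k=0$ and $w\beta_k=r_kd_k$, with $w$ constant. Take $\beta_n=0$ and $\gamma_n=1$, and let all other mutation rates vanish. With $r_n=0$ and $d_0I_0=0$, system (1) becomes

$$\dot I_k=d_k(r_kS-1)I_k+d_{k-1}I_{k-1},\qquad1\le k\le n.\tag{11}$$

The matrix $L$ remains nonsingular and $L^{-1}B$ is triangular, so $w\mathcal R=\max_kr_k$. Chains of compartments are a classical source of epidemic oscillations [9]. Here the intermediate compartments also transmit.

### B.1 The cascade of outbreaks

Let $t_k=\sqrt N/d_k$ for $k<n$, so that $t_{n-1}=N^{-1/2}$.

**Lemma B.1.** *Let $N\to\infty$ along a sequence on which $r_1,\dots,r_{n-1}$ converge to positive limits, denoted by the same letters, with $r_k\le r_1$. Suppose that $I_1(0)\ge\eta$ and $x(0)\to ae_1+be_n$ with $a+b<1$. Suppose also that $a>0$ or $r_1(1-b)>1$. Put $X_0=a+b$, and for $1\le k<n$ let $X_k\in(X_{k-1},1)$ be the unique zero of*

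$$h_k(y)=\log\frac{1-X_{k-1}}{1-y}-r_k(y-b).$$

*Then $r_1(1-X_1)<1$, and there are times $\tau_k\in[t_k/2,t_k]$ at which $I\to X_k$ and $I_1+\dots+I_k\to0$.*

*Proof.* The function $h_k$ is strictly convex, is negative just to the right of $X_{k-1}$, and tends to $+\infty$. So $X_k$ exists and is unique, and $h_k'(X_k)>0$. For $k=1$ this says $r_1(1-X_1)<1$.

Let $\Phi_k(t)=d_k\int_0^tI_k$ for $k<n$. From (11),

$$\frac d{dt}\sum_{j>k}I_j=d_kI_k+S\sum_{k<j<n}r_jd_jI_j-I_n,\qquad\dot S=-S\sum_{j<n}r_jd_jI_j+I_n.\tag{12}$$

These identities imply

$$\Phi_k(t)\le1+t,\qquad\dot S\le1,\qquad S(t)\ge S(0)e^{-nr_1(1+t)}.\tag{13}$$

Consequently, uniformly for $t\le t_{n-1}$,

$$\log\frac{S(0)}{S(t)}=\sum_{j<n}r_j\Phi_j(t)+o(1).\tag{14}$$

By (13) and averaging, some $\tau_k\in[t_k/2,t_k]$ has $I_1+\dots+I_k\le4n/\sqrt N$. Pass to a subsequence on which $I(\tau_k)\to Y_k$ for all $k$. It suffices to show that $Y_k=X_k$.

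Since $\dot S\le1$, we have $X_0\le Y_1\le Y_2\le\cdots$. For $k<j<n$, we have $\Phi_j(\tau_k)\le d_jt_k\to0$. The first identity in (12) then gives $\Phi_k(\tau_k)\to Y_k-b$.

By (14), $h_1(Y_1)=0$. If $Y_1=X_0$, then $a=0$, and $r_1S-1\ge c>0$ throughout $[0,\tau_1]$ because $S(t)\ge S(\tau_1)-\tau_1$. This gives $I_1(\tau_1)\ge\eta e^{c\sqrt N/2}\to\infty$, which is impossible. Hence $Y_1=X_1$, and for some $c>0$ and all large $N$,

$$r_1S\le1-c\quad\text{on }[\tau_1,t_{n-1}].\tag{15}$$

On this interval,

$$\frac d{dt}(I_1+\dots+I_k)\le\sum_{j<k}d_jI_j-c\,d_kI_k .$$

Integrating from $\tau_k$ and using induction on $k$ gives $\Phi_k(t_{n-1})-\Phi_k(\tau_k)\to0$. So (14) at time $\tau_k$ yields

$$\log\frac{1-X_0}{1-Y_k}=\sum_{j\le k}r_j(Y_j-b).$$

If $Y_{k-1}=X_{k-1}$, subtracting consecutive identities gives $h_k(Y_k)=0$. For $k\ge2$ we have $h_k(X_{k-1})<0$, so $Y_k=X_k$. ∎

*Proof of Theorem 3.3(c).* The case $n=1$ is trivial. Otherwise take $w=1$, $r_k=\mathcal R$ for $k<n$, and $x(0)=ae_1$. Lemma B.1 gives $I(\tau_{n-1})\to F^{n-1}(a)$. For each $N$, make the vanishing recovery and transmission rates slightly positive, and rescale $B$ to restore $\mathcal R$. By continuous dependence, $I(\tau_{n-1})$ changes arbitrarily little. ∎

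### B.2 The return map

Let $n\ge3$ and $\alpha\mathcal R>1$. Choose $\zeta\in(0,1)$ with $\log(1+y)<\zeta y$ for all $y\ge\sqrt{\varepsilon_\alpha}$. Take $\beta_1=\mathcal Rd_1$, and $\beta_k=\zeta\mathcal Rd_k$ for $1<k<n$. For constant $w\in[\alpha,1]$, this is (11) with $r_1=w\mathcal R$ and $r_k=\zeta r_1$. Define the compact convex set

$$\Sigma_w=\big\{x\ge0:\ I_1=\eta,\ \ I_k\le1/N\text{ for }1<k<n,\ \ I\le\varepsilon_w^{3/2}\big\},$$

which is nonempty for large $N$.

**Lemma B.2.** *For all sufficiently large $N$, all $w\in[\alpha,1]$ and all $x(0)\in\Sigma_w$, the following hold.*

*(i) $\max_{[0,t_{n-1}]}I>\varepsilon_w^{\,2^{2-n}}$ and $I_1(t_{n-1})<\eta$.*

*(ii) The first time $T>t_{n-1}$ with $I_1(T)=\eta$ exists, and $T<1/\varepsilon_\alpha$.*

*(iii) $I_k(T)<1/N$ for $1<k<n$, and $I(T)<\varepsilon_w^{3/2}$.*

*Proof.* By compactness, it suffices to verify the claims for large $N$ along any sequence on which $w$ and $x(0)$ converge. Write $\bar\varepsilon$ for the limit of $\varepsilon_w$. Then $x(0)\to be_n$ with $b\le\bar\varepsilon^{3/2}<\bar\varepsilon$, so Lemma B.1 applies and gives $X_1>\bar\varepsilon$. The constants below do not depend on $N$.

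*The peak.* Let $k\ge2$ and $y=\sqrt{X_{k-1}}$. Since $y>\sqrt{\bar\varepsilon}$, we have $b\le y\bar\varepsilon$, and so $r_k(y-b)\ge\zeta y$. Therefore $h_k(y)\le\log(1+y)-\zeta y<0$, which gives $X_k>\sqrt{X_{k-1}}$. It follows that

$$X:=X_{n-1}>\bar\varepsilon^{\,2^{2-n}}\ge\sqrt{\bar\varepsilon}.$$

By (15), $I_1\le e^{-c\sqrt N}<\eta$ on $[2t_1,t_{n-1}]$. This interval is nonempty because $n\ge3$. This proves (i).

*The intermediate strains stay small.* Let $T'=\min(T,1/\varepsilon_\alpha)$, with $T=\infty$ if there is no return. Put

$$U(t)=\int_0^t(r_1S-1)=r_1\int_0^t(\varepsilon_w-I).$$

Then $I_1=\eta e^{d_1U}$, so $U\le0$ on $[2t_1,T']$. The functions $g_k=d_kI_ke^{-d_kU}$ satisfy $g_1=1/d_1$ and

$$\dot g_k=d_k\big[e^{(d_{k-1}-d_k)U}g_{k-1}-(1-\zeta)r_1S\,g_k\big],\qquad1<k<n.$$

The exponential factor never exceeds $1/\eta$, because $I_1\le1$. By induction, every $g_k$ is bounded by a fixed power of $N$ on $[0,T']$.

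On $[2t_1,T']$ the exponential factor is at most one, and $S$ is bounded below by (13). Hence $\dot g_k\le d_k(g_{k-1}-c'g_k)$ there, for some $c'>0$. Since $d_k\ge N$, waiting a time $N^{-2/3}$ multiplies the contribution of the initial value by at most $e^{-c'N^{1/3}}$. Induction on $k$ gives

$$g_k=O(1/d_1)\quad\text{on }[2t_1+kN^{-2/3},\,T'].$$

For large $N$, this interval contains $[\tau_{n-1},T']$. Thus $d_kI_k\le g_k=O(1/d_1)$ on $[\tau_{n-1},T']$ for all $k<n$. In particular, $I_k<1/N$ there.

*The return.* On $[\tau_{n-1},T']$ we now have $\dot I_n=-I_n+o(1)$. Uniformly on this interval,

$$I(t)=Xe^{-t}+o(1),\qquad U(t)=r_1\big[\bar\varepsilon t-X(1-e^{-t})\big]+o(1).$$

As $X>\bar\varepsilon$, the bracket is negative on an interval $(0,T_\infty)$ and positive afterwards, where $T_\infty<1/\bar\varepsilon\le1/\varepsilon_\alpha$. Since $U(T')\le0$, we get $\limsup T'\le T_\infty$. Hence $T'=T$ for large $N$, which proves (ii).

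Because $U(T)=0$, every limit point of $T$ is $0$ or $T_\infty$. We also have $\dot I_1(T)\ge0$, so $I(T)\le\varepsilon_w$, and this excludes $0$. Therefore $I(T)\to b':=Xe^{-T_\infty}$, where

$$\frac{X-b'}{\log(X/b')}=\bar\varepsilon .$$

The logarithmic mean exceeds the geometric mean, so $Xb'<\bar\varepsilon^2$. Together with $X>\sqrt{\bar\varepsilon}$, this gives $b'<\bar\varepsilon^{3/2}$ and proves (iii). ∎

### B.3 Proof of Theorem 4.1

Fix $N$ as in Lemma B.2. The return is transversal, because $\dot I_1(T)=d_1r_1(\varepsilon_w-I(T))\eta>0$. All inequalities in the lemma are strict, and $\{(w,x):w\in[\alpha,1],\ x\in\Sigma_w\}$ is compact.

By continuous dependence on bounded time intervals, there is $\nu>0$ such that the lemma remains true under the following simultaneous changes:

- each rate moves by less than $\nu$ and stays nonnegative;
- the initial state lies at distance less than $\nu$ from $\Sigma_{w(0)}$;
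- the protection signal is $\nu$-Lipschitz, with $w(0)$ used in (i) and $w(T)$ in (iii).

Make every vanishing rate positive and sufficiently small, and rescale $B$ to restore the reproduction number $\mathcal R$. For Corollary 5.1, do this only for the recovery and transmission rates.

Let $O_z$ be the open $\nu$-neighborhood of $\Sigma_w$ in the state space. A solution starting in $O_{z(0)}$ returns to $\Sigma_{w(T)}$, so the lemma can be applied repeatedly. Consecutive returns are at least $t_{n-1}$ apart. This proves (b).

For constant $z$, the return map is a continuous self-map of $\Sigma_w$. Brouwer's theorem gives a fixed point, whose orbit is periodic and satisfies (i) and (iii). This proves (a).

It remains to check Assumption 3.4(a). Before the perturbation, $\beta_1$ is strictly the largest transmission rate. The matrix $M$ is then lower triangular, with first row zero and all other diagonal entries negative, so its left null space is spanned by $e_1$. The normalized vector of reproductive values therefore tends to $e_1$ as the perturbation vanishes. For a small enough perturbation, strain 1 leads in both transmission rate and reproductive value. ∎
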